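\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathcal P}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Hn}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\lip}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}

\title{Error bounds for approximations of Markov chains\\ that are sharp for every kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, how much accuracy a time average can lose when a Markov kernel is approximated. Subject to a moment bound, $n$ approximate steps whose squared Hellinger errors add up to $\Hn$ are as accurate as $n/(1+\Hn)$ exact steps. A matching lower bound holds for every kernel and every test function, and neither chain needs to be ergodic. Under the hypotheses of Johndrow and Mattingly we obtain a self-normalized Gaussian tail bound, and we reduce their mean squared error bound from order $\tau^2(1/n+\epsilon)$ to $\tau/n+\min\{\tau\epsilon,\tau^2\epsilon^2\}$, where $\tau$ is the inverse spectral gap. Polynomially ergodic kernels and Wasserstein semimetrics are also treated.
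\end{abstract}

When the transition kernel $\P$ of a sampler is too expensive, it is common to run a cheaper kernel $\P_\epsilon$ and accept some error in the time averages. The main theorem of Johndrow and Mattingly \cite[Theorem 1.11]{JM} quantifies this error. It assumes that both kernels satisfy a geometric drift condition with Lyapunov function $V$, that sublevel sets of $V$ are small for $\P$, and that the kernels differ by at most $\epsilon(1+\delta V)$ in $V$-weighted total variation. For $|\varphi|\le\sqrt V$ it gives
\begin{equation}\label{eq:JM}
\E\Big(\frac1n\sum_{k<n}\varphi(X_k)-\mu\varphi\Big)^2\lesssim\tau^2\Big(\frac1n+\epsilon\Big),
\end{equation}
where $\mu$ is the target and $\tau$ is the inverse spectral gap of $\P$ in a weighted norm.

The right side of \eqref{eq:JM} looks like an error bound for the exact chain run for only $n/(1+n\epsilon)$ steps. Our main result is that this reading is correct in complete generality. We attach to the exact chain a number $r(m)$, a median error of its runs of length $m$. Theorem \ref{thm:upper} bounds the error of any approximating process by $r$ evaluated at about $n/(1+\Hn_n)$, where $\Hn_n$ is the sum of the squared one-step Hellinger errors along the path. It requires no drift condition, no minorization and no uniform accuracy, and the approximation may depend on the whole past. Theorem \ref{thm:sharp} shows that the bound is attained, within a factor $151$, for \emph{each} kernel and \emph{each} test function. The worst-case approximation problem is thus equivalent to a problem about the exact chain alone.

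We then estimate $r(m)$ from Lyapunov conditions on $\P$. This gives tail bounds in the setting of \cite{JM}, and also for polynomially ergodic kernels and for test functions of infinite variance. Next we return to the mean squared error. A separate argument replaces the right side of \eqref{eq:JM} by $\tau(1+\E\Hn_n)/n$. It also admits transport errors, so it applies when the two kernels are mutually singular. We close with two of the algorithms studied in \cite{JM}.

Most general perturbation bounds assume uniform or geometric ergodicity and bound the bias by the one-step error times a mixing time \cite{Mit,RS,NR}; see \cite{RSQ} for a survey. Their sharpness is established on particular examples. The closest mean square result is that of Hosseini and Johndrow \cite{HJ}, who obtain order $\tau^2(1/n+\epsilon^2)$ in Wasserstein semimetrics. The power $\epsilon^2$ is therefore not new. In weighted total variation, for small $\epsilon$, it can also be reached by showing that $\P_\epsilon$ is geometrically ergodic \cite{Kar} and applying \cite{LMN}. Section \ref{sec:mse} improves the variance term of \cite{HJ} to $\tau/n$ without ergodicity of the approximation, and adds Hellinger errors, adaptation and polynomial drift.

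Closest in spirit to Section \ref{sec:general} are the relative entropy bounds of Dupuis, Katsoulakis, Pantazis and Plech\'a\v c \cite{DKPP} and Birrell and Rey-Bellet \cite{BR}. These need absolute continuity and exponential moments. We need neither, and the squared Hellinger distance is smaller than both relative entropy and total variation. Lin, Smith and Zhao \cite{LSZ} use Hellinger distance to show that the invariant measures of certain Gibbs samplers tolerate errors of order $\tau^{-1/2}$. Wintenberger \cite{Win} proves self-normalized exponential inequalities for exact geometrically ergodic chains. We know of no earlier bound, for possibly singular perturbations, that is two-sided for every kernel.

The tools are classical. We use Khas'minskii's argument for exponential moments \cite{Kha}, a square root device familiar from the robust tests of Le Cam and Birg\'e \cite{Bir}, and a discrete Hellinger process \cite{JS}. The Poisson equation is used as in \cite{GM,JM}, the contraction argument is that of \cite{HM}, and the mean square bound uses a perturbed test function \cite{Kus}. Constants are not optimized, and $C$ is a universal constant unless we say otherwise.

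\section{Bounds for arbitrary kernels}\label{sec:general}

\subsection{The error of the exact chain}

Let $\P$ be a Markov kernel on a Polish space $\X$ with an invariant probability measure $\mu$. Fix a $\mu$-integrable function $\varphi:\X\to\mathbb R$ and a measurable weight $W:\X\to[1,\infty)$ with $\mu W\le2$. The weight is arbitrary; later it will be built from a Lyapunov function. For any process $(X_k)$ in $\X$ put
\[
f=\varphi-\mu\varphi,\qquad S_n=\sum_{k=0}^{n-1}f(X_k),\qquad A_n=\sum_{k=0}^{n-1}W(X_k),\qquad \overline W_n=\frac{A_n}n .
\]
Thus $S_n/n$ is the error of the time average. Write $\Prob_x$ and $\E_x$ for the law of the \emph{exact} chain started at $x$ and its expectation. For integers $m\ge1$ define
\begin{equation}\label{eq:r}
Z_m=\max_{1\le k\le m}\frac{|S_k|}{m+A_k},\qquad
r(m)=\inf\Big\{r\ge0:\ \sup_x\Prob_x(Z_m>r)\le\tfrac12\Big\}\in[0,\infty].
\end{equation}
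On a typical path the denominator is of order $m$, so $r(m)$ is a median error of the exact chain after $m$ steps, from the worst starting point. The term $A_k$ discounts paths that spend their time where $W$ is large. This allows $r(m)$ to be small for unbounded $\varphi$ and for chains that are not uniformly ergodic. By right continuity, $\Prob_x(Z_m>r(m))\le1/2$ for all $x$.

\subsection{Approximation results}

An \emph{approximating process} is any process $(X_k)$ in $\X$ adapted to a filtration $(\F_k)$. Let $Q_k$ be the conditional law of $X_{k+1}$ given $\F_k$, and let $P_k=\delta_{X_k}\P$. For a Markov approximation, $Q_k=\delta_{X_k}\P_\epsilon$. We measure the error by
\[
\Hn_n=\sum_{k=0}^{n-1}H^2(P_k,Q_k),\qquad H^2(\nu,\nu')=\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2 .
\]
Recall that $H^2(\nu,\nu')\le\int|d\nu-d\nu'|\le2$, and that $H^2$ is at most the relative entropy $\KL$ in either direction. The approximation enters the proof only through the following inequality.

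\begin{lemma}\label{lem:root}
If $1\le u\le2$ and $\nu,\nu'$ are probability measures, then
\[
\nu'\sqrt u\le\sqrt{\nu u}\,\exp\big\{(1+\sqrt2)H^2(\nu,\nu')\big\}.
\]
\end{lemma}
\begin{proof}
Let $a^2$ and $b^2$, with $a,b\ge0$, be densities of $\nu$ and $\nu'$. Put $y=\sqrt{u/\nu u}-1\le\sqrt2-1$. Then $\int a^2(y+y^2/2)=0$, so
\[
\int b^2y=\int\Big[2ay(b-a)-\frac{a^2y^2}2+y(b-a)^2\Big]\le\int(2+y)(b-a)^2\le(1+\sqrt2)H^2(\nu,\nu').
\]
Now use $1+s\le e^s$.
\end{proof}

We can now give the upper bound. It has no hypotheses beyond the definitions above.

\begin{theorem}\label{thm:upper}
Let $(X_k)$ be any approximating process and let $t>0$.
\begin{enumerate}
\item[(i)] For each $m\ge1$, with probability at least $1-3e^{-t}$,
\[
|S_n|\le r(m)\big\{A_n+6n+29m\Hn_n+12mt\big\}\qquad\text{for all }n\ge1 .
\]
\item[(ii)] For all $m,n\ge1$,
\[
\E\Big|\frac{S_n}n\Big|\le r(m)\Big\{\E\overline W_n+6+\frac mn\big(29\,\E\Hn_n+26\big)\Big\}.
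\]
\item[(iii)] For each $n\ge1$, with probability at least $1-2e^{-t}$,
\[
\Big|\frac1n\sum_{k=0}^{n-1}\varphi(X_k)-\mu\varphi\Big|\le(\overline W_n+88)\;r\Big(\Big\lceil\frac n{\lceil\Hn_n+t\rceil}\Big\rceil\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r=r(m)$. Under $\Prob_x$ we have $Z_m\ge|f(x)|/(m+W(x))$ almost surely, so
\begin{equation}\label{eq:onestep}
|f|\le r(m)(m+W).
\end{equation}
We may therefore assume $0<r<\infty$. Define
\[
\psi=\frac{f-rW}{rm}\le1,\qquad M_i=\max_{0\le k\le i}\sum_{j<k}\psi(X_j)\ge0 .
\]

We first work with the exact chain. By \eqref{eq:r}, $\Prob_x(M_m>1)\le1/2$ for every $x$. When the partial sums of $\psi$ first exceed a level $s\ge0$, they are at most $s+1$. The strong Markov property then gives $\Prob_x(M_m>s+2)\le\frac12\Prob_x(M_m>s)$. Hence $\Prob_x(M_m>2i+1)\le2^{-i-1}$ for all $i\ge0$, and
\[
\E_xe^{M_m/6}\le\sum_{i\ge0}2^{-i-1}e^{(2i+1)/6}=\frac{e^{1/6}}{2-e^{1/3}}<2 .
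\]
The functions $u_i(x)=\E_xe^{M_i/6}$, $0\le i\le m$, thus take values in $[1,2]$. The Markov property at time one gives $e^{\psi/6}\P u_i\le u_{i+1}$. So their average $u=\frac1m\sum_{i<m}u_i$ satisfies $1\le u\le2$ and
\begin{equation}\label{eq:super}
e^{\psi/6}\,\P u\le u+\frac{u_m-u_0}m\le e^{1/m}u .
\end{equation}

Now let $(X_k)$ be the approximating process. By Lemma \ref{lem:root} and \eqref{eq:super},
\[
Q_k\sqrt u\le\sqrt{u(X_k)}\,\exp\Big\{-\frac{\psi(X_k)}{12}+\frac1{2m}+(1+\sqrt2)H^2(P_k,Q_k)\Big\}.
\]
It follows that
\[
\sqrt{u(X_n)}\,\exp\Big\{\frac1{12}\sum_{k<n}\psi(X_k)-\frac n{2m}-(1+\sqrt2)\Hn_n\Big\}
\]
is a nonnegative supermartingale with initial value at most $\sqrt2$. With probability at least $1-\sqrt2e^{-t}$ it never exceeds $e^t$. On that event, since $u\ge1$ and $12(1+\sqrt2)<29$,
\[
\frac{S_n-rA_n}{rm}=\sum_{k<n}\psi(X_k)\le\frac{6n}m+29\Hn_n+12t\qquad\text{for all }n.
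\]
The same argument applies to $-f$, which proves (i). Integrating the tail gives (ii), because $12\int_0^\infty(1\wedge3e^{-t})\,dt=12(1+\log3)<26$.

For (iii), apply (i) with $m=\lceil n/N\rceil$ and with $t+N$ in place of $t$, for each $N=1,\dots,n$. All these bounds hold together outside an event of probability at most $3e^{-t}/(e-1)<2e^{-t}$. Now choose $N=\lceil\Hn_n+t\rceil$. If $N\le n$, then $mN\le2n$ and
\[
29m\Hn_n+12m(t+N)\le41mN\le82n .
\]
If $N>n$, the claim follows from \eqref{eq:onestep} with $m=1$.
\end{proof}

In (iii) the accumulated error $\Hn_n$ and the confidence parameter $t$ have the same effect: each divides the run into shorter runs. Stability of the approximation is not assumed. It is measured by $\overline W_n$, which can be computed from the output.

\subsection{A matching lower bound}

For $n\ge m\ge1$, let $\mathcal A(n,m)$ be the class of approximating processes with
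\[
\E\overline W_n\le3,\qquad\frac1n\E\Hn_n\le\frac4m .
\]
The first condition allows slightly more than the value $\mu W\le2$ of the stationary exact chain. The second says that the average squared error per step is at most $4/m$. The following is our main result.

\begin{theorem}\label{thm:sharp}
For every $\P$, $\mu$, $\varphi$ and $W$ as above, and all $n\ge m\ge1$,
\[
r(m)\le\sup_{\mathcal A(n,m)}\E\Big|\frac1n\sum_{k=0}^{n-1}\varphi(X_k)-\mu\varphi\Big|\le151\,r(m).
\]
Stationary Markov approximations suffice for the lower bound. Precisely, for each $0\le r<r(m)$ there is a kernel $\P_\epsilon$ with an invariant probability measure $\mu_\epsilon$ such that
\begin{equation}\label{eq:bad}
\mu_\epsilon W\le3,\qquad\int H^2(\delta_y\P,\delta_y\P_\epsilon)\,\mu_\epsilon(dy)\le\frac4m,\qquad|\mu_\epsilon\varphi-\mu\varphi|\ge r .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(ii), as $3+6+116+26=151$. For the lower bound it is enough to prove \eqref{eq:bad} and start $\P_\epsilon$ from $\mu_\epsilon$. The idea is to close an unlucky run of the exact chain into a loop.

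Since $r<r(m)$, some $x$ has $\Prob_x(Z_m>r)>1/2$. After replacing $f$ by $-f$ if necessary, the time
\[
T=\inf\{k\ge1:S_k>r(m+A_k)\}
\]
satisfies $\Prob_x(T\le m)>1/4$. Choose $B<\infty$ so that the event
\[
E=\Big\{T\le m,\ \sum_{k<T}(W+|f|)(X_k)\le B\Big\}
\]
has probability at least $1/4$. Let $\widetilde\Prob=\Prob_x(\,\cdot\mid E)$, with expectation $\widetilde\E$, and put $z=\widetilde\E(m+A_T)$. Then $\widetilde\E T\le m\le z<\infty$.

The events $\{k<T-1\}$ and $\{k=T-1\}$ are determined by $X_0,\dots,X_k$. On the first, let $Q_k$ be the $\widetilde\Prob$-conditional law of $X_{k+1}$ given $X_0,\dots,X_k$. On the second, let $Q_k=\delta_x$. We have $\KL(\widetilde\Prob\,\|\,\Prob_x)\le\log4$. The chain rule for relative entropy, with $H^2\le\KL$ for $k<T-1$ and $H^2\le2$ for the last step, gives
\begin{equation}\label{eq:cost}
\widetilde\E\sum_{k<T}H^2(P_k,Q_k)\le\log4+2<4 .
\end{equation}

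Define a probability measure on $\X\times\X$ by
\[
\pi=\frac1z\,\widetilde\E\sum_{k<T}\delta_{X_k}\otimes Q_k+\Big(1-\frac{\widetilde\E T}z\Big)\,\mu\otimes\P .
\]
Because $X_0=x$, we have
$\widetilde\E\sum_{k<T}Q_k=\widetilde\E\big[\sum_{k<T-1}\delta_{X_{k+1}}+\delta_x\big]=\widetilde\E\sum_{k<T}\delta_{X_k}$.
So both marginals of $\pi$ are equal to
\[
\mu_\epsilon=\frac1z\,\widetilde\E\sum_{k<T}\delta_{X_k}+\Big(1-\frac{\widetilde\E T}z\Big)\mu .
\]
Disintegrate $\pi=\mu_\epsilon\otimes\P_\epsilon$. Then $\mu_\epsilon$ is invariant for $\P_\epsilon$. Moreover $\mu_\epsilon W\le\widetilde\E A_T/z+2\le3$, and $\mu_\epsilon f=\widetilde\E S_T/z\ge r$ by the definition of $T$. Finally, $\mu_\epsilon\otimes\P$ is given by the formula for $\pi$ with $P_k$ in place of $Q_k$. Joint convexity of $H^2$ and \eqref{eq:cost} yield
\[
\int H^2(\delta_y\P,\delta_y\P_\epsilon)\,\mu_\epsilon(dy)=H^2(\mu_\epsilon\otimes\P,\pi)\le\frac4z\le\frac4m .\qedhere
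\]
\end{proof}

\begin{remark}
The optimality in Theorem \ref{thm:sharp} refers to approximations about which one knows the average Hellinger error and a moment bound. More information, such as a pointwise bound in a weighted norm, can give a smaller error. We use such information in Section \ref{sec:mse}.
\end{remark}

\section{Bounds under Lyapunov conditions}\label{sec:lyap}

To apply Theorem \ref{thm:upper} we must estimate $r(m)$. Every assumption in this section concerns the exact kernel only.

\subsection{Rates from the Poisson equation}

\begin{assumption}\label{ass:poisson}
There are $p\in(1,2]$, $\kappa>0$ and measurable functions $U$ and $L>0$ with
\[
U-\P U=f,\qquad|U|\le L,\qquad|f|L^{p-1}\le\kappa W,\qquad\P L^p\le L^p-\kappa(W-2).
\]
\end{assumption}

\begin{proposition}\label{prop:rate}
Under Assumption \ref{ass:poisson}, $r(m)\le C_p\,\kappa^{1/p}m^{1/p-1}$, where $C_p$ depends only on $p$.
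\end{proposition}

This proposition and the next two lemmas are proved in the Appendix.

\subsection{Geometric drift}

\begin{assumption}\label{ass:drift}
There are $V:\X\to[0,\infty)$, $\gamma\in(0,1)$ and $K>0$ with $\P V\le\gamma V+K$.
\end{assumption}

Under this assumption we fix $0<\beta\le(1-\gamma)/K$ and set
\[
\lambda=1-\gamma,\qquad W=1+\beta V,\qquad w=\sqrt W .
\]
Then $\P W\le W-\lambda(W-2)$, and so $\mu W\le2$. Given a symmetric function $d\ge0$ on $\X\times\X$, let $\lip u$ be the least constant with $|u(x)-u(y)|\le\lip u\,d(x,y)$ for all $x,y$. The triangle inequality for $d$ is never used.

\begin{assumption}\label{ass:mix}
We have $d(x,y)\le w(x)+w(y)$, and there is $\tau\ge1/\lambda$ such that every measurable $u$ with $\lip u\le1$ satisfies
$\sum_{k\ge0}|\P^ku(x)-\P^ku(y)|\le\tau\,d(x,y)$.
\end{assumption}

If $\P$ contracts the transport cost of such a $d$ by a factor $\bar\alpha<1$, one can take $\tau=(1-\bar\alpha)^{-1}\vee\lambda^{-1}$. This includes the semimetrics $d=\sqrt{d_0(x,y)(W(x)+W(y))}$, with $d_0\le1$, of the weak Harris theorem \cite{HMS}, \cite[Theorem 3.9]{JM}. Weighted total variation corresponds to
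\[
d_w(x,y)=(w(x)+w(y))\mathbf 1\{x\ne y\},
\]
for which $\lip u=\inf_c\sup_x|u(x)-c|/w(x)$ by \cite[Lemma 2.1]{HM}. In this case the inverse gap can be made explicit.

\begin{lemma}\label{lem:harris}
Suppose Assumption \ref{ass:drift} holds and, for some $\alpha\in(0,1]$,
\begin{equation}\label{eq:small}
\int|\P(x,dz)-\P(y,dz)|\le2(1-\alpha)\qquad\text{whenever }W(x),W(y)\le16 .
\end{equation}
Then Assumption \ref{ass:mix} holds with $d=d_w$ and $\tau=4/\lambda+4/\alpha$.
\end{lemma}

\begin{lemma}\label{lem:verify}
Suppose Assumptions \ref{ass:drift} and \ref{ass:mix} hold and $\lip\varphi\le1$. Then Assumption \ref{ass:poisson} holds with
\[
p=2,\qquad\kappa=100\tau,\qquad L^2=\kappa(W/\lambda+\tau)\le200\tau^2W,
\]
and $\lip U\le\tau$, $\lip L\le10\tau\lip w$.
\end{lemma}

Thus $r(m)\le C\sqrt{\tau/m}$, and Theorem \ref{thm:upper}(iii) gives the following.

\begin{corollary}\label{cor:tail}
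Under the hypotheses of Lemma \ref{lem:verify}, every approximating process satisfies, with probability at least $1-2e^{-t}$,
\[
\Big|\frac1n\sum_{k=0}^{n-1}\varphi(X_k)-\mu\varphi\Big|\le C\,\overline W_n\sqrt{\frac{\tau(1+t+\Hn_n)}n}.
\]
\end{corollary}

\begin{remark}
Suppose that, under some $\Prob_x$, $S_m/\sqrt m$ converges in law to $N(0,\sigma^2)$ and $A_m/m\to\mu W$ in probability. The median of $|N(0,1)|$ exceeds $3/5$, so $\liminf\sqrt m\,r(m)\ge\sigma/5$. By Theorem \ref{thm:sharp}, the square root of the average error $\Hn_n/n$ cannot be improved for any such chain with $\sigma>0$.
\end{remark}

\subsection{Polynomial drift and larger test functions}

\begin{corollary}\label{cor:poly}
Let $\P$ be irreducible and aperiodic. Suppose $V\ge1$ has petite sublevel sets and
\[
\P V\le V-cV^a+K
\]
for some $a\in(0,1]$ and $c,K>0$. Let $|\varphi|\le V^b$ with $0\le b<a$, and put $W=1+cV^a/K$ and $\rho=\min\{\frac12,a-b\}$. There is a constant $C'$, depending only on $\P$, $V$ and these parameters, such that every approximating process satisfies, with probability at least $1-2e^{-t}$,
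\[
\Big|\frac1n\sum_{k=0}^{n-1}\varphi(X_k)-\mu\varphi\Big|\le C'\,\overline W_n\Big(\frac{1+t+\Hn_n}n\Big)^{\rho}.
\]
\end{corollary}

\begin{proof}
The drift condition reads $\P V\le V-K(W-2)$, so $\mu W\le2$. Put $s=1/p=1-\rho$. By concavity,
\[
\P V^s\le V^s+sV^{s-1}(K-cV^a)\le V^s-\tfrac{sc}2V^{a-\rho}+K\mathbf 1\{cV^a\le2K\}.
\]
We use \cite[Theorem 2.3]{GM}: if such a chain satisfies $\P V_0\le V_0-F+K_0\mathbf 1_D$ with $V_0\ge0$ finite, $F\ge1$ and $D$ petite, then for all $|\varphi|\le F$ the Poisson equation has a solution bounded by a fixed multiple of $1+V_0$. Since $0\le b\le a-\rho$, this gives a solution with $|U|\le C_1V^s$. Take $L=C_2V^s$ and $\kappa=C_2^pK$. Then $\P L^p\le L^p-\kappa(W-2)$. Also
\[
|f|L^{p-1}\le(1+\mu V^b)\,C_2^{p-1}V^{b+\rho}\le C_2^p\,cV^a\le\kappa W
\]
once $C_2\ge C_1$ is large enough. Proposition \ref{prop:rate} and Theorem \ref{thm:upper}(iii) complete the proof.
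\end{proof}

With $a=1$ this extends the class $|\varphi|\le\sqrt V$ of \cite{JM} to $|\varphi|\le V^b$ for every $b<1$.

\section{Mean squared error in total variation and Wasserstein semimetrics}\label{sec:mse}

Two things are still missing. The factor $\overline W_n$ need not be square integrable, so Corollary \ref{cor:tail} does not imply a bound like \eqref{eq:JM}. Also, $\Hn_n=2n$ when the kernels are mutually singular. We address both by assuming, as in \cite{JM}, that the approximation shares the Lyapunov function.

\subsection{A general bound}

We allow the one-step error to have a transport part and a Hellinger part. Put $R_k=(P_k+Q_k)/2$.

\begin{assumption}\label{ass:close}
There are $\F_k$-measurable $\epsilon_k,h_k\ge0$ such that almost surely, for all $u\in L^2(R_k)$ with $\lip u<\infty$,
\[
|Q_ku-P_ku|\le\epsilon_k\lip u+2h_k\sqrt{\var_{R_k}u}.
\]
\end{assumption}

One admissible choice is $h_k=0$, with $\epsilon_k$ a bound on the $d$-transport cost between $P_k$ and $Q_k$. Another, valid for every $d$, is $\epsilon_k=0$ and $h_k=H(P_k,Q_k)$. Indeed, with $c=R_ku$, the Cauchy--Schwarz inequality gives
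\[
|Q_ku-P_ku|=\Big|\int(u-c)\big(\sqrt{dQ_k}-\sqrt{dP_k}\big)\big(\sqrt{dQ_k}+\sqrt{dP_k}\big)\Big|\le2H(P_k,Q_k)\sqrt{\var_{R_k}u}.
\]

\begin{theorem}\label{thm:mse}
Suppose Assumption \ref{ass:poisson} holds with $p=2$, Assumption \ref{ass:close} holds, and
\begin{equation}\label{eq:Qdrift}
Q_kL^2\le L^2(X_k)-\kappa(W(X_k)-2)\qquad\text{almost surely, for all }k.
\end{equation}
If $\Lambda=\lip U\vee\lip L$ is finite, then
\[
\E\Big(\frac{S_n}n\Big)^2\le\frac{56\kappa}n+\frac{28\,\E L^2(X_0)}{n^2}+\frac{700}n\sum_{k=0}^{n-1}\E\Big[6\kappa h_k^2+\frac{\Lambda^2\epsilon_k^2}{W(X_k)}\Big].
\]
If all the $h_k$ vanish, one may take $\Lambda=\lip U$.
\end{theorem}

The proof is in the Appendix. Taking $d(x,y)=L(x)+L(y)$ and $\epsilon_k=0$ gives the mean square form of Theorem \ref{thm:upper}:
\begin{equation}\label{eq:mseH}
\E\Big(\frac{S_n}n\Big)^2\le C\kappa\,\frac{1+\E\Hn_n}n+\frac{28\,\E L^2(X_0)}{n^2}.
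\end{equation}
This applies in the setting of Corollary \ref{cor:poly} when $b\le a-\frac12$ and the $Q_k$ satisfy the same polynomial drift condition as $\P$.

\subsection{Contractive kernels}

If $Q_kV\le\gamma V(X_k)+K$, then \eqref{eq:Qdrift} holds for the function $L$ of Lemma \ref{lem:verify}. Hence we have the following.

\begin{corollary}\label{cor:geo}
Suppose Assumptions \ref{ass:drift}, \ref{ass:mix} and \ref{ass:close} hold and $Q_kV\le\gamma V(X_k)+K$ for all $k$. Suppose also that $\lip w\le1$, as is the case for $d=d_w$, or that all the $h_k$ vanish. Then for $\lip\varphi\le1$,
\[
\E\Big(\frac{S_n}n\Big)^2\le C\Big\{\frac\tau n+\frac{\tau^2\,\E W(X_0)}{n^2}+\frac1n\sum_{k=0}^{n-1}\E\Big[\tau h_k^2+\frac{\tau^2\epsilon_k^2}{W(X_k)}\Big]\Big\}.
\]
\end{corollary}

For a Wasserstein semimetric with $\epsilon_k\le\epsilon W(X_k)$ and $h_k=0$, the bound is $C(\tau/n+\tau^2\epsilon^2)$ once $n\ge\tau\E W(X_0)$. We now specialize to the hypotheses of \cite[Theorem 1.11]{JM}, taking $\gamma$ and $K$ large enough to serve for both kernels.

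\begin{corollary}\label{cor:JM}
Let $\P$ and $\P_\epsilon$ satisfy Assumption \ref{ass:drift}, take $\beta=1\wedge(\lambda/K)$, and let $\P$ satisfy \eqref{eq:small}. Suppose $|(\P-\P_\epsilon)u|\le\epsilon(1+\delta V)$ whenever $|u|\le1+V$. Put $\tau=4/\lambda+4/\alpha$ and $\bar\epsilon=\epsilon\max\{1,\delta/\beta\}$. Then for $|\varphi|\le\sqrt V$, the chain with kernel $\P_\epsilon$ started at $x_0$ satisfies
\[
\E\Big(\frac1n\sum_{k=0}^{n-1}\varphi(X_k)-\mu\varphi\Big)^2\le\frac C\beta\Big(1+\frac{\tau W(x_0)}n\Big)\Big(\frac\tau n+\min\{\tau\bar\epsilon,\ \tau^2\bar\epsilon^2\}\Big).
\]
\end{corollary}

\begin{proof}
We have $\sqrt\beta|\varphi|\le w$, $1\le w\le1+V$ and $\epsilon(1+\delta V)\le\bar\epsilon W$. So, with $d=d_w$, both $(\epsilon_k,h_k^2)=(\bar\epsilon W(X_k),0)$ and $(\epsilon_k,h_k^2)=(0,\bar\epsilon W(X_k))$ are admissible. Apply Corollary \ref{cor:geo} to $\sqrt\beta\varphi$ with each choice, and use $\E\overline W_n\le2+\tau W(x_0)/n$.
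\end{proof}

\begin{remark}
The usual two-state example shows that these orders are optimal. Let $\X=\{-1,1\}$, $V\equiv1$, $\gamma=K=\frac12$ and $\varphi(x)=x$. Let $\P$ change state with probability $\alpha/2$, so that $\tau\le12/\alpha$. For $\epsilon\le\alpha$, let $\P_\epsilon$ move up with probability $\alpha/2+\epsilon/4$ and down with probability $\alpha/2-\epsilon/4$. Then $\bar\epsilon=\epsilon$ and $H^2(P_k,Q_k)\le\epsilon^2/(4\alpha)$. In stationarity the bias is $\epsilon/(2\alpha)$ and the lag $k$ covariance is at least $\frac34(1-\alpha)^k$. For $n\ge\tau$ the mean squared error is therefore at least a universal multiple of $\tau/n+\tau^2\epsilon^2+\tau\E\Hn_n/n$.
\end{remark}

\section{Applications}

\subsection{Gaussian approximations in Gibbs sampling}

Consider the data augmentation sampler for binomial probit regression with a flat prior, as in \cite[Section 4.2]{JM}. Assume that the design has full rank, and that group $i$ has $s_i\ge1$ successes and $s_i'\ge1$ failures. Given the current state, the exact kernel draws two independent sums for each group, of $s_i$ and of $s_i'$ i.i.d.\ truncated normal variables. It then draws the next state given these sums. The kernel $\P_\epsilon$ replaces each sum by a normal variable with the same mean and variance.

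\begin{proposition}
For every $x$, $H^2(\delta_x\P,\delta_x\P_\epsilon)\le\eta:=35\sum_i(1/s_i+1/s_i')$.
\end{proposition}

\begin{proof}
Let $D(Y)$ be the relative entropy of $Y$ with respect to the normal law with the same mean and variance. If $Y$ has variance one and Poincar\'e constant $c_Y$, then a sum of $s$ independent copies has $D\le2c_YD(Y)/(2c_Y+s-1)$, by \cite{ABBN,JB}. A standardized truncated normal variable is log-concave. So $c_Y\le12$ by \cite{Bob}, and its density is at most one by \cite[Lemma 5.5]{LV}, whence $D(Y)\le\frac12\log(2\pi e)$. Each sum of $s$ terms therefore has $D\le12\log(2\pi e)/s\le35/s$. Relative entropy adds over independent coordinates, does not increase under the common final step, and dominates $H^2$.
\end{proof}

The two kernels share a quadratic Lyapunov function \cite[Proposition 4.1]{JM}, whose sublevel sets are small for $\P$ \cite{RH}. So Corollary \ref{cor:tail} holds with $\Hn_n\le n\eta$. For $|\varphi|\le w$ and $n\ge\tau W(x_0)$, the mean squared error is at most $C\tau(1/n+\eta)$. The accuracy of the approximation does not have to be tuned to the current state, as it is in \cite[Section 4.1]{JM}.

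\subsection{Minibatching Metropolis--Hastings}

Let $\P$ propose from $q(x,dy)$ and accept with probability $a(x,y)$. Suppose that at step $k$ the approximate algorithm uses the same proposal and accepts with probability $a_k(x,y)$, averaged over the minibatch. The batch size and any control variates may depend on the past. The next state is a function of the proposal and the accept decision, so
\[
H^2(P_k,Q_k)\le\int\Big[\big(\sqrt a-\sqrt{a_k}\big)^2+\big(\sqrt{1-a}-\sqrt{1-a_k}\big)^2\Big](X_k,y)\,q(X_k,dy).
\]
This is at most $2\int|a-a_k|(X_k,y)\,q(X_k,dy)$. With this estimate, Corollaries \ref{cor:tail} and \ref{cor:poly} apply as soon as the exact sampler satisfies their hypotheses. No Lyapunov function is needed for the minibatch kernel, and its accuracy matters only at the states it visits.

\appendix
\section{Deferred proofs}

\subsection{Proof of Proposition \ref{prop:rate}}

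Here $(X_k)$ is the exact chain, and $C_p$ may change from line to line. Put $\ell=(\kappa m)^{1/p}$. We claim that
\begin{equation}\label{eq:center}
\E_x\max_{k\le m}|S_k|\le C_p\ell\qquad\text{whenever }L(x)\le\ell .
\end{equation}
Grant this. On $\{L>\ell\}$ we have $|f|\le\kappa W/\ell^{p-1}=(\ell/m)W$. Split the path at its first visit to $\{L\le\ell\}$, and apply \eqref{eq:center} and Markov's inequality from that time. For every starting point, with probability at least $1/2$,
\[
|S_k|\le(\ell/m)A_k+2C_p\ell\qquad\text{for all }k\le m .
\]
Hence $r(m)\le(1\vee2C_p)\ell/m$, as required.

To prove \eqref{eq:center}, note that $W\ge1$ gives $\P L^p\le L^p+\kappa$. So $L^p(X_k)+\kappa(m-k)$, $0\le k\le m$, is a nonnegative supermartingale with initial value at most $2\ell^p$. Let $B^p$ be its maximum. Then $\Prob_x(B>s)\le2\ell^p/s^p$, and so $\E_xB\le C_p\ell$. Moreover $|U(X_k)|\le B$ for $k\le m$, and $|\P U(X_k)|\le B$ for $k<m$.

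Put $a_j=\P U(X_j)=U(X_j)-f(X_j)$ and $\xi_j=U(X_{j+1})-a_j$. The $\xi_j$ are martingale differences, and
\begin{equation}\label{eq:decomp}
S_k=U(X_0)-U(X_k)+\sum_{j<k}\xi_j .
\end{equation}
Taylor's formula for $|\cdot|^p$ on $[-B,B]$ gives
\[
D_j:=|a_j+\xi_j|^p-|a_j|^p-p\,\mathrm{sgn}(a_j)|a_j|^{p-1}\xi_j\ge\tfrac12p(p-1)B^{p-2}\xi_j^2 .
\]
By convexity, $|a_j|^p\ge|U(X_j)|^p-p\kappa W(X_j)$. Summing, and then using the drift condition,
\[
\E_x\sum_{j<m}D_j\le\E_xL^p(X_m)+2\kappa\,\E_xA_m\le2(\ell^p+2\kappa m)=6\ell^p .
\]
Davis' inequality \cite{Dav} states that $\E\max_{k\le m}|\sum_{j<k}\xi_j|\le C\,\E(\sum_{j<m}\xi_j^2)^{1/2}$. By the Cauchy--Schwarz and Jensen inequalities, the right side is at most
\[
C_p\big(\E_xB^{2-p}\big)^{1/2}\Big(\E_x\sum_{j<m}D_j\Big)^{1/2}\le C_p\ell .
\]
With \eqref{eq:decomp}, this proves \eqref{eq:center}.\qed

\subsection{Proof of Lemma \ref{lem:harris}}

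We follow \cite{HM}. Put $v=4w/\lambda+4/\alpha\le\tau w$, and write $\|\nu\|_g=\int g\,d|\nu|$. By concavity, $\P w\le w-\lambda w/2+\lambda/w$. Let $I(x,y)$ be the indicator that $w(x),w(y)\le4$. Then
\[
\|\delta_x\P-\delta_y\P\|_v\le(v-w)(x)+(v-w)(y)+\Big[\frac4{w(x)}-w(x)+\frac4{w(y)}-w(y)\Big]-8I(x,y).
\]
The bracket is at most $6$, and it is negative when $I(x,y)=0$. So the last two terms can be dropped. Let $\nu$ be a signed measure of total mass zero with $\|\nu\|_v<\infty$. Integrating over the product of its positive and negative parts gives
\[
\|\nu\P\|_v\le\|\nu\|_v-\|\nu\|_w\le(1-1/\tau)\|\nu\|_v .
\]
Thus $\P$ has gap at least $1/\tau$ in this norm. Telescoping the first inequality gives $\sum_k\|\nu\P^k\|_w\le\|\nu\|_v\le\tau\|\nu\|_w$. Take $\nu=\delta_x-\delta_y$.\qed

\subsection{Proof of Lemma \ref{lem:verify}}

Integrate over $y$ against $\mu$ in $\lip\varphi\le1$ and in Assumption \ref{ass:mix}. Since $\mu w\le\sqrt2$, we get $|f|\le w+\sqrt2$ and $\sum_k|\P^kf|\le\tau(w+\sqrt2)$. So $U=\sum_k\P^kf$ solves the Poisson equation, and $\lip U\le\tau$.

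Let $j=\lceil\tau\rceil\le2\tau$ and write $U=\sum_{k<j}\P^kf+\P^jU$. We have $\P^kw\le\gamma^{k/2}w+\sqrt2$ and $\tau\gamma^{j/2}\le\sum_{k<j}\gamma^{k/2}\le2/\lambda$. Therefore
\[
|U|\le\frac{4w}\lambda+6\sqrt2\,\tau,\qquad U^2\le88\Big(\frac W{\lambda^2}+\tau^2\Big)\le L^2 .
\]
Next, $|f|L\le(1+\sqrt2)\sqrt{200}\,\tau W\le\kappa W$, and $\P L^2-L^2=(\kappa/\lambda)(\P W-W)\le-\kappa(W-2)$. Finally, $L$ is a function of $w$ with Lipschitz constant at most $\sqrt{\kappa/\lambda}\le10\tau$.\qed

\subsection{Proof of Theorem \ref{thm:mse}}

We modify $U$ in two ways. We add a corrector whose strict concavity absorbs the Hellinger error, and we cap the result by $2L$, so that only the drift condition is used far from the center. For $\ell>0$ put
\[
G=\sqrt{\ell^2+37L^2-U^2},\qquad F_\ell=\min\{U+G-\ell,\ 2L\}.
\]
Write $e_k=\Lambda\epsilon_k$ and $\theta_k=6h_k^2+e_k^2/(\kappa W(X_k))$.

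\begin{lemma}\label{lem:corrector}
Almost surely, for all $\ell>0$,
\[
Q_kF_\ell\le F_\ell(X_k)-f(X_k)+\frac{37\kappa}\ell+\ell\,\theta_k .
\]
\end{lemma}

\begin{proof}
We drop the index $k$, and evaluate at $x=X_k$ all functions that are not integrated. Note that $G\ge\ell$ and $G\ge6L$ everywhere.

Suppose first that $F_\ell(x)=2L(x)$. Then $L\le2L-U\le G-\ell\le37L^2/(2\ell)$, so $2/L\le37/\ell$. By \eqref{eq:Qdrift},
\[
QF_\ell\le2QL\le L+\frac{QL^2}L\le2L-\frac{\kappa W}L+\frac{2\kappa}L\le F_\ell-|f|+\frac{37\kappa}\ell .
\]

Otherwise $F_\ell(x)=U+G-\ell<2L$. Then $G\le\ell+3L\le\ell+G/2$, so $G\le2\ell$ at $x$. Put
\[
\Delta u=\tfrac12(Qu-Pu),\qquad\Gamma u=\int(u(y)-u(x))^2R(dy)\ge\var_Ru .
\]
Then $RU-U=-f+\Delta U$, $QU-U=-f+2\Delta U$ and $QG=RG+\Delta G$. Apply the identity $Ru^2-u^2=2u(Ru-u)+\Gamma u$ to $G$ and to $U$. Both $P$ and $Q$ satisfy the drift inequality for $L^2$, and $|Uf|\le\kappa W$, so
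\begin{align*}
2G(RG-G)&=37(RL^2-L^2)-2U(RU-U)-\Gamma U-\Gamma G\\
&\le74\kappa-35\kappa W-2U\Delta U-\Gamma U-\Gamma G .
\end{align*}
Using $QF_\ell\le Q(U+G-\ell)$ and $\ell\le G\le2\ell$, we obtain
\begin{equation}\label{eq:key}
QF_\ell-F_\ell+f\le\frac{37\kappa}\ell-\frac{35\kappa W+\Gamma U+\Gamma G}{4\ell}+\Big(2-\frac UG\Big)\Delta U+\Delta G .
\end{equation}
On the convex cone $\{|u|\le l\}$, the map $(l,u)\mapsto\sqrt{\ell^2+37l^2-u^2}$ has partial derivatives bounded by $37/6$ and $1/6$. So $\lip G\le19\Lambda/3$, and Assumption \ref{ass:close} gives
\[
|\Delta U|\le\tfrac12e+h\sqrt{\Gamma U},\qquad|\Delta G|\le\tfrac{19}6e+h\sqrt{\Gamma G}.
\]
Also $|2-U/G|\le13/6$. The right side of \eqref{eq:key} is therefore at most $37\kappa/\ell$ plus
\[
\Big(\frac{17}4e-\frac{35\kappa W}{4\ell}\Big)+\Big(\frac{13}6h\sqrt{\Gamma U}-\frac{\Gamma U}{4\ell}\Big)+\Big(h\sqrt{\Gamma G}-\frac{\Gamma G}{4\ell}\Big)
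\le\frac{289}{560}\frac{\ell e^2}{\kappa W}+\frac{169}{36}\ell h^2+\ell h^2\le\ell\,\theta .
\]

When $h=0$, apply the same identity with $Q$ in place of $R$ and discard the $\Gamma$ terms. In place of \eqref{eq:key} this gives the bound
\[
\frac{37\kappa}\ell-\frac{35\kappa W}{4\ell}+\Big(1-\frac UG\Big)(QU-PU).
\]
The last term is at most $\frac76\epsilon\lip U$, so the conclusion holds with $\Lambda=\lip U$.
\end{proof}

We now let the level $\ell$ depend on the running sum. Assume $\E L^2(X_0)<\infty$, since otherwise there is nothing to prove. Summing \eqref{eq:Qdrift} gives, for $j\le n$,
\begin{equation}\label{eq:sumdrift}
\E L^2(X_j)+\kappa\,\E A_j\le\E L^2(X_0)+2n\kappa .
\end{equation}
Since $|f|\le L+\P L\le2L+\sqrt\kappa$, the number $M=\max_{j\le n}\E S_j^2$ is finite. Put $N=175n\kappa$ and
\[
\Psi(s,\cdot)=\min\Big\{sU+\sqrt{N^2+s^2(37L^2-U^2)}-N,\ 2|s|L\Big\},\qquad s\in\mathbb R .
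\]
Then $-|s|L\le\Psi(s,\cdot)\le2|s|L$. Also $\Psi(\cdot,x)$ is Lipschitz with constant $7L(x)$, because $|U|+\sqrt{37L^2-U^2}\le7L$. For $s>0$ we have $\Psi(s,\cdot)=sF_{N/s}$, and for $s<0$ the same holds with $|s|$, $-U$ and $-f$ in place of $s$, $U$ and $f$. Lemma \ref{lem:corrector} therefore gives, almost surely for all $s$,
\[
Q_k\Psi(s,\cdot)\le\Psi(s,X_k)-sf(X_k)+\frac{37\kappa s^2}N+N\theta_k .
\]

Let $Y_k=S_k^2+2\Psi(S_k,X_k)$, so that $Y_0=0$. Apply the last display with $s=S_{k+1}$, which is $\F_k$-measurable. We have $S_{k+1}^2-2S_{k+1}f(X_k)\le S_k^2$ and
\[
\Psi(S_{k+1},X_k)-\Psi(S_k,X_k)\le7L(X_k)|f(X_k)|\le7\kappa W(X_k).
\]
Hence
\[
\E[Y_{k+1}\mid\F_k]\le Y_k+14\kappa W(X_k)+\frac{74}{175\,n}S_{k+1}^2+2N\theta_k .
\]
On the other hand, $Y_j\ge S_j^2-2|S_j|L(X_j)\ge\frac{13}{14}S_j^2-14L^2(X_j)$. Sum over $k<j$, use \eqref{eq:sumdrift}, and maximize over $j\le n$:
\[
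\frac{13}{14}M\le14\big(\E L^2(X_0)+2n\kappa\big)+\frac{74}{175}M+350\,n\kappa\sum_{k<n}\E\theta_k .
\]
Since $\frac{13}{14}-\frac{74}{175}>\frac12$, we conclude that
\[
\E S_n^2\le M\le28\,\E L^2(X_0)+56\,n\kappa+700\,n\kappa\sum_{k<n}\E\theta_k .
\]
Dividing by $n^2$ proves the theorem.\qed

\end{document}
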